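# A Treewidth Dichotomy for Approximating Pareto Fronts of Simple Strategies in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov decision processes (MDPs) with several expected reward objectives under pure strategies with bounded memory. For a fixed number of objectives and a fixed memory bound, we approximate the Pareto front with relative error $\varepsilon$ in time $(N/\varepsilon)^{O(w)}$. Here $N$ is the input size and $w$ is the treewidth of the undirected transition graph. The algorithm allows arbitrary end components, different goal sets, and infinite expected rewards. We prove two matching lower bounds. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no recursively enumerable, subgraph-closed graph class of unbounded treewidth admits a polynomial-time approximation within any constant factor, even for two objectives. Under the exponential time hypothesis, the exponent cannot be lowered to $o(w)$, even for planar MDPs.

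## 1 Introduction

*Multi-objective MDPs.* A controller for a stochastic system usually has to balance several quantities, such as time, energy, and the risk of failure. The possible trade-offs form the Pareto front. For unrestricted strategies the achievable points form a convex set, which can be explored by linear programming [3,7].

*Simple strategies.* Delgrange, Katoen, Quatmann, and Randour [5] argue that deployed controllers should be *pure*, i.e., not randomize, and should use little memory. They prove that achievability by a pure stationary strategy is NP-complete for two objectives, and they approximate the Pareto front by solving mixed integer linear programs. In their experiments, the structure of a model strongly affects the running time. Some models with over 100,000 states are solved, while one with 117 states is difficult. They leave a full treatment of Pareto fronts with infinite rewards open.

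*Problem statement.* The hardness proof in [5] encodes subset sum and needs exact thresholds, so it does not rule out efficient approximation. We ask on which transition graphs the Pareto front of simple strategies can be approximated in polynomial time.

*Contributions.* We answer this question for all recursively enumerable, subgraph-closed classes of undirected graphs, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$. Consider $\ell$ objectives with $g$ distinct goal sets, and pure strategies with $K$ memory states.

1. In time $(NK/\varepsilon)^{O(gKw+\ell)}$, we compute a set of strategies that matches the value vector of *every* such strategy up to a factor $e^{\varepsilon}$ (Theorems 3 and 4). The values $0$ and $\infty$ are matched exactly. For fixed $\ell$, $K$, and $w$, this is a deterministic fully polynomial-time approximation scheme (FPTAS).
2. On every class as above with unbounded treewidth, and for every fixed $K$, two reachability objectives cannot be approximated within any constant factor in polynomial time, unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem 1). For stationary strategies, the same holds for every constant additive error below the trivial bound $1/2$ (Theorem 2). On minor-closed classes of unbounded treewidth, both problems are NP-hard.
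3. For fixed $\ell\ge2$ and $K$, the exponent $O(w)$ is optimal under the exponential time hypothesis (ETH). So is the resulting exponent $O(\sqrt n)$ for planar MDPs with $n$ states (Corollary 1).

Approximation is necessary in the first result, as the subset sum MDP of [5] has treewidth at most three.

The main difficulty in the algorithm is that runs may cross a separator of the graph exponentially often. A part of the MDP acts on its boundary as a matrix with about $w^2$ entries, and storing this matrix leads to a quadratic exponent. Storing only the flow through each boundary state is unsound, because a small rounding error can hide a rare but decisive transition. We show that it suffices to store $O(w)$ net flows along a maximum spanning tree of the boundary, each at its own scale.

*Related work.* The closest work is [5]. Earlier hardness results for pure stationary strategies appear in [3,8]. McMahan [15] gives an FPTAS for pure strategies under a single constraint, but these strategies depend on the history and obey no prescribed memory bound. Treewidth has been used to speed up MDP problems that are already solvable in polynomial time [1,2]. Mauá, de Campos, and Zaffalon [14] give an FPTAS for influence diagrams of bounded treewidth and bounded domain size. Their graphs are acyclic and connect random variables rather than states.

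We use several known ideas. Rounding objective values to a geometric grid is standard for Pareto sets [17]. Lemma 4 is related to entrywise perturbation bounds for Markov chains [16] and to cut balance in directed graphs [6]. Maximum spanning trees encode bottleneck paths by [11]. Our lower bound follows Grohe's use of excluded grids for dichotomies [10], starts from grid tiling [4,13], and reads small probabilities as path costs in the manner of [9].

## 2 Preliminaries

We write $[\mathit{cond}]$ for $1$ if $\mathit{cond}$ holds and $0$ otherwise. For $a,b\in[0,\infty]$, let $a\approx_\varepsilon b$ mean $e^{-\varepsilon}b\le a\le e^{\varepsilon}b$. For vectors, this is meant entrywise.

### 2.1 MDPs, Strategies, and Treewidth

An *MDP* $\mathcal M=\langle S,\mathit{Act},\mathbf P,s_I\rangle$ has finite sets of states and actions, an initial state $s_I$, and rational transition probabilities $\mathbf P(s,\alpha,s')$. Every state has at least one enabled action.

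A *pure $K$-memory strategy* has memory states $1,\dots,K$ and starts in memory state $1$. It maps the current state and memory state to an enabled action and the next memory state. It thus induces a Markov chain on $S\times\{1,\dots,K\}$. For $K=1$ it is *stationary*, and we write $\sigma\colon S\to\mathit{Act}$. All strategies below are pure.

The *graph of $\mathcal M$* is the undirected graph on $S$ in which two distinct states are adjacent if some action leads from one to the other with positive probability. We call $\mathcal M$ an MDP *on* a class $\mathcal G$ if its graph belongs to $\mathcal G$.

**Definition 1 (Treewidth).** A *tree decomposition* of a graph assigns a set of vertices $B_t$, called a bag, to each node $t$ of a tree. Both ends of every edge must lie in a common bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. The *width* is $\max_t|B_t|-1$, and the *treewidth* is the least possible width.

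We use the following facts, see [4,18]. Planar graphs with $n$ vertices have treewidth $O(\sqrt n)$. If $\mathcal G$ has unbounded treewidth, every planar graph $H$ is a minor of a member of $\mathcal G$. If $H$ has maximum degree three, that member contains a subdivision of $H$ as a subgraph.

### 2.2 Objectives

We use the objectives of [5]. Objective $j$ consists of non-negative rational transition rewards $\mathbf R_j(s,\alpha,s')$, a possibly empty goal set $G_j\subseteq S$, and a direction, maximizing or minimizing. Its value $\mathrm{val}_j(\sigma)\in[0,\infty]$ is the expected reward that $\sigma$ collects until the first visit to $G_j$. A run that avoids $G_j$ collects reward forever. Reachability probabilities $\Pr_\sigma(\lozenge G)$ are a special case.

A *query* is a tuple of $\ell$ objectives. Strategy $\sigma$ *achieves* a point $\vec p\in[0,\infty]^\ell$ if $\mathrm{val}_j(\sigma)\ge p_j$ for all maximizing objectives and $\mathrm{val}_j(\sigma)\le p_j$ for all minimizing ones.

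Throughout, $n=|S|$, $g$ is the number of distinct sets among $G_1,\dots,G_\ell$, and $w\ge1$ bounds the treewidth of the graph of $\mathcal M$. The length of the input, with numbers in binary, is $N$. All non-zero probabilities and rewards lie in $[2^{-N},2^N]$.

## 3 Deciding Approximate Achievability

We begin with a weak form of approximation. For $c>1$, the *$c$-relaxation* of $\vec p$ divides the thresholds of maximizing objectives by $c$ and multiplies the others by $c$.

> **Gap Achievability Problem** ($\mathtt{GAP}_{K,c}$)
>
> **Input:** MDP $\mathcal M$, query, point $\vec p$
>
> **Output:** Yes if a $K$-memory strategy achieves $\vec p$. No if no $K$-memory strategy achieves the $c$-relaxation of $\vec p$. Otherwise, either answer.

We reduce from the following problem.

> **Grid Tiling with $\le$** ($\mathtt{GT}$)
>
> **Input:** $k,d\in\mathbb N$, and a non-empty set of *tiles* $\mathcal T_{ij}\subseteq\{1,\dots,d\}^2$ for each *cell* $(i,j)\in\{1,\dots,k\}^2$
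>
> **Output:** Yes iff there are $(a_{ij},b_{ij})\in\mathcal T_{ij}$ with $a_{ij}\le a_{i+1,j}$ and $b_{ij}\le b_{i,j+1}$ for all neighboring cells

$\mathtt{GT}$ is W[1]-hard with parameter $k$. Under ETH it has no $f(k)\,d^{o(k)}$ algorithm for any computable $f$, see [13] and [4, Sect. 14.4]. The underlying reduction from the clique problem takes polynomial time, so $\mathtt{GT}$ is also NP-hard.

We add a top row $0$ in which every cell has the single tile $(1,1)$. This does not change the answer.

### 3.1 A Planar Construction

Our MDP is a track on which each step forward has a tiny probability. The probability of reaching the goal is then governed by a cheapest path. A prescribed cost $T$ will be the cheapest one only if the strategy runs $K$ laps, which exhausts its memory, and if none of certain chords is a shortcut. The chords test the tiling constraints.

*The graph $H_k$.* Every cell has eight vertices, at *positions* $0,\dots,7$. The *track* is a path that visits the rows from top to bottom, even rows from left to right and odd rows from right to left. Within each cell it visits the positions in increasing order. It starts at a vertex $v_0$, which is position $0$ of the first cell, and ends at an additional vertex $e$. We add the following *chords* wherever their ends exist.

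| Chord | From position | To |
|---|---|---|
| reference | 3 | position 6 of the cell below |
| vertical | 4 | position 2 of the cell below |
| horizontal | 5 | position 1 of the next cell on the track, if it is in the same row |
| exit | 7 | a new leaf |

Finally, we join $e$ to $v_0$ and to a new leaf, and we attach a path $v_0,o,o'$ with two new vertices. The goal set $G$ consists of the leaf at $e$ and the leaves of the exit chords.

The graph has $O(k^2)$ vertices and maximum degree three. To see that it is planar, draw the rows as horizontal lines. Consecutive rows run in opposite directions, so the two chords from a cell to the cell below do not cross. Draw each horizontal chord just beneath its row. It passes under positions $6,7,0$, from which no chord leads to the next row. The edge from $e$ to $v_0$ goes around the outside.

Let $H$ be any subdivision of $H_k$ in which the edges at leaves and the edge $v_0o$ are not subdivided. Let $h$ be its number of vertices and $v_0,\dots,v_m=e$ its track. We define an MDP on the vertices of $H$ with initial state $v_0$.

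*Lengths and costs.* Number the tiles by $\iota(\tau)\in\{0,\dots,d^2-1\}$, and let $J=2d^2$ and $D=J^5$. For a tile $\tau=(a,b)$ of a cell, let $\mathrm{ver}(\tau)=-a$. Let $\mathrm{hor}(\tau)=-b$ in even rows and $\mathrm{hor}(\tau)=b$ in odd rows. The tiling constraints then say that $\mathrm{ver}$ does not increase along vertical chords and that $\mathrm{hor}$ does not increase along horizontal chords.

Put $\lambda_0=\lambda_6=\lambda_7=\lambda_8=0$ and
$$\lambda_j(\tau)=\iota(\tau)J^{j-1}+[j=1]\,D\,\mathrm{hor}(\tau)+[j=2]\,D\,\mathrm{ver}(\tau)\qquad(1\le j\le5),$$
$$\beta_3(\tau)=0,\qquad \beta_4(\tau)=D\,\mathrm{ver}(\tau)+D-1,\qquad \beta_5(\tau)=D\,\mathrm{hor}(\tau)+D-1.$$
Let $Y=2(d+1)D$ and $L=2KmY$.

The actions at the eight positions of a cell are its tiles. If $v_i$ is at position $j$ and tile $\tau$ is played, we assign the following *lengths*.

- The forward move to $v_{i+1}$ has length $L+\lambda_{j+1}(\tau)-\lambda_j(\tau)$.
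- A chord leading to a later vertex $v_{i'}$ has length $(i'-i)L-\lambda_j(\tau)+\beta_j(\tau)$.
- An exit chord has length $(Km-i)L$.

A subdivision vertex of the track has one action, and its forward move has length $L$. Each length differs from the indicated multiple of $L$ by at most $Y$, so all lengths are positive integers.

Let $C=Km+1$. The *cost* of a forward move is $C$ times its length. The cost of a chord is $C$ times its length, plus one. The target cost is $T=C\cdot KmL$.

*Probabilities.* Fix a rational $\delta\in(0,1/4)$. Let $\rho$ be the largest power of $1/2$ with
$$\rho\le\frac{\delta}{2^{Kh+1}(4h)^{T+1}},$$
and let $p=\rho^T$.

At $v_i$ with $i<m$, a forward move or outgoing chord of cost $t$ is taken with probability $\rho^t$. With the remaining probability, which is at least $1/2$, the MDP makes a *back move* to $v_{i-1}$, where $v_{-1}=o$. State $e$ has two deterministic actions: *stop* leads to its leaf, and *repeat* leads to $v_0$. Subdivision vertices off the track move on with probability one. The states in $G\cup\{o,o'\}$ are absorbing.

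Back moves and deterministic moves have cost zero. The number $T$ is polynomial in $d$, $K$, and $h$. Hence, for fixed $\delta$, the MDP can be built in time polynomial in these parameters.

### 3.2 Correctness of the Construction

A *goal path* of a strategy is a path in the induced Markov chain from the initial pair to a first visit of $G$.

**Lemma 1.**

1. If the $\mathtt{GT}$ instance has a solution, some $K$-memory strategy has a goal path of cost $T$ and probability $p$, and all its other goal paths cost more than $T$.
2. If the cheapest goal path of some $K$-memory strategy has cost exactly $T$, the instance has a solution.

*Proof.* Suppose an action is selected at each track vertex before $e$. Let $\mathrm{len}(v_i)$ be the total length of the forward moves from $v_0$ to $v_i$, and let $\Delta(v_i)=\mathrm{len}(v_i)-iL$. Consider a chord from $u$ to a track vertex $v$, where $u$ is at position $j$ and plays $\tau$. This chord is at least as long as the track from $u$ to $v$ iff
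$$\Delta(v)\le\Delta(u)-\lambda_j(\tau)+\beta_j(\tau).\tag{1}$$

*Part 1.* In each cell, play the tile $\tau$ of the solution at all positions. Count the laps in memory, and stop at the $K$-th visit of $e$.

Then $\Delta=\lambda_j(\tau)$ at position $j$, and $\Delta(e)=0$. Since $0\le\iota(\tau)J^{j-1}<D$, the tiling constraints give (1) for all vertical and horizontal chords. For reference chords, both sides of (1) are zero.

Assign the potential $C((\mu-1)mL+\mathrm{len}(v_i))$ to $v_i$ with memory state $\mu$, and the potential $T$ to $G$. Forward moves and the two actions at $e$ raise the potential by exactly their cost. Back moves along the track and all chords, including exit chords, raise it by strictly less than their cost. Hence the path of $K$ uninterrupted laps is the only goal path of cost at most $T$. Its cost is $T$ and its probability is $\rho^T$.

*Part 2.* Take a cheapest goal path $\pi$ that repeats no pair of state and memory state. It uses at most $Km<C$ chords, and its cost is congruent to the number of chords modulo $C$. Since $C$ divides $T$, it uses no chord.

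The forward moves of $\pi$ therefore have total length $KmL$. There are at most $Km$ of them. Fewer would give length at most $(Km-1)(L+Y)<KmL$. Thus every pair $(v_i,\mu)$ with $i<m$ occurs on $\pi$ and is left by a forward move. In particular, $\pi$ consists of $K$ uninterrupted laps.

Define $\mathrm{len}$ and $\Delta$ from the actions of the first lap. Suppose we leave the first lap by a chord from $u$ to a track vertex $v$. Whatever the memory updates are, we arrive at a pair that lies on $\pi$. The prefix of $\pi$ up to this pair costs at least $C\,\mathrm{len}(v)$, and it is a cheapest path to this pair. Hence
$$C\bigl(\mathrm{len}(u)+\text{length of the chord}\bigr)+1\ \ge\ C\,\mathrm{len}(v).$$
As lengths are integers and $C\ge2$, this gives (1). Similarly, leaving the first lap by an exit chord yields a goal path, which costs at least $T$. Hence
$$\Delta\ge0\quad\text{at position 7 of every cell.}\tag{2}$$

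Call a cell *consistent* if $\Delta=0$ at its positions $0$ and $6$. Let $\tau_0,\dots,\tau_5$ be the tiles played at positions $0,\dots,5$ of a consistent cell. Summing the lengths gives
$$\sum_{j=1}^5\bigl(\lambda_j(\tau_{j-1})-\lambda_j(\tau_j)\bigr)=0.$$
Therefore $\sum_{j=1}^5(\iota(\tau_{j-1})-\iota(\tau_j))J^{j-1}$ is divisible by $D$. Its absolute value is below $D$, so it is zero. Each coefficient has absolute value below $J$, so all coefficients are zero. A consistent cell thus plays a single tile $\tau$ at positions $0,\dots,5$, and $\Delta=\lambda_j(\tau)$ at its position $j$.

We show by induction along the track that all cells are consistent. Forward moves from positions $6$ and $7$ have length $L$. Hence $\Delta=0$ at position $0$ of the current cell, and $\Delta$ agrees at its positions $6$ and $7$. A cell in row $0$ has only one tile, so it is consistent. Any other cell receives a reference chord from a consistent cell. By (1), $\Delta\le0$ at its position $6$, and (2) gives equality.

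For a vertical chord from a cell with tile $\tau$ to a cell with tile $\tau'$, inequality (1) now reads $\lambda_2(\tau')\le\beta_4(\tau)$. This implies $\mathrm{ver}(\tau')\le\mathrm{ver}(\tau)$. In the same way, horizontal chords give $\mathrm{hor}(\tau')\le\mathrm{hor}(\tau)$. The tiles form a solution. ∎

**Lemma 2.** If the $\mathtt{GT}$ instance has a solution, some $K$-memory strategy satisfies $p\le\Pr_\sigma(\lozenge G)\le(1+\delta)p$. Otherwise, every $K$-memory strategy satisfies $\Pr_\sigma(\lozenge G)\le\delta p$ or $\Pr_\sigma(\lozenge G)\ge p/\delta$.

*Proof.* Fix a strategy. Each non-absorbing pair has one move of cost zero and at most two other moves. A goal path has fewer than $h$ consecutive moves of cost zero. Hence at most $(2h)^j$ goal paths have exactly $j$ moves of positive cost, and at most $(4h)^t$ goal paths have cost $t$. The goal paths of cost above $T$ thus have total probability at most
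$$\sum_{t>T}(4h\rho)^t\le2(4h\rho)^{T+1}\le\delta p.$$
With Lemma 1(1), this proves the first claim.

If there is no solution, Lemma 1(2) leaves two cases. If no goal path costs $T$ or less, then $\Pr_\sigma(\lozenge G)\le\delta p$. Otherwise, some goal path costs at most $T-1$ and has at most $Kh$ moves. Its probability is at least $\rho^{T-1}2^{-Kh}\ge p/\delta$. ∎

### 3.3 Complexity Results

**Theorem 1.** Fix $K\ge1$ and $c>1$. The following hold for $\mathtt{GAP}_{K,c}$ with two reachability objectives.

1. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the problem has no polynomial-time algorithm on any recursively enumerable, subgraph-closed class of unbounded treewidth.
2. It is NP-hard on every minor-closed class of unbounded treewidth.
3. Under ETH, it has no algorithm with running time $f(w)N^{o(w)}$ or $f(n)N^{o(\sqrt n)}$ for computable $f$, even on planar graphs of maximum degree three.

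*Proof.* Choose $\delta<\min\{1/4,1/(2c)\}$. Let the first objective maximize and the second minimize the probability of $\lozenge G$, and let $\vec p=(p,2p)$. By Lemma 2, a solution of the $\mathtt{GT}$ instance makes $\vec p$ achievable. Without a solution, its $c$-relaxation is not achievable.

For the first claim, enumerate the class until a subdivision of $H_k$ appears. By Sect. 2.1 this happens, after a time that depends only on $k$. Shortening its pendant paths gives a graph $H$ as in Sect. 3.1. The graph of our MDP is a subgraph of $H$ and so lies in the class. A polynomial-time algorithm would therefore solve $\mathtt{GT}$ in time $f(k)d^{O(1)}$.

For the other claims take $H=H_k$. The reduction then runs in polynomial time and gives $n=O(k^2)$ and $w=O(k)$. A minor-closed class of unbounded treewidth contains all planar graphs. ∎

For stationary strategies, the gap can be made additive.

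**Theorem 2.** Fix a rational $\delta\in(0,1/4)$. The three claims of Theorem 1 also hold for the following problem. Given an MDP with two disjoint sets of absorbing states, distinguish between these cases:

- some stationary strategy reaches each set with probability at least $1/2-\delta$;
- every stationary strategy reaches one of the sets with probability at most $\delta$.

*Proof.* Take $K=1$. Change $o$ so that it moves to $o'$ with probability $p$ and to $v_0$ otherwise. Suppose a stationary strategy reaches $G$ with probability $r$ in the original MDP. It reaches $o$ there with probability $1-r$. In the new MDP it therefore reaches $G$ and $\{o'\}$ with probabilities
$$\frac{r}{r+(1-r)p}\qquad\text{and}\qquad\frac{(1-r)p}{r+(1-r)p}.$$
If $p\le r\le(1+\delta)p$, then $r\le\delta$, and both are at least $(1-\delta)/(2+\delta)\ge1/2-\delta$. If $r\le\delta p$, the first is at most $\delta$. If $r\ge p/\delta$, the second is at most $\delta$. The graph of the new MDP is $H$, so we conclude as in Theorem 1. ∎

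The constant $1/2$ is optimal. A point that is achievable for two disjoint absorbing sets has a coordinate of at most $1/2$. An optimal strategy for the other objective achieves this point up to an additive error of $1/2$.

## 4 Computing the Pareto Front

We now solve a strong form of approximation, first for stationary strategies.

**Definition 2 (Cover).** A set $\Sigma$ of $K$-memory strategies is an *$\varepsilon$-cover* if for every $K$-memory strategy $\sigma$ there is a $\sigma'\in\Sigma$ with $\mathrm{val}_j(\sigma')\approx_\varepsilon\mathrm{val}_j(\sigma)$ for all $j$.

> **Pure Stationary Cover Problem**
>
> **Input:** MDP $\mathcal M$, query, precision $\varepsilon\in(0,1]$
>
> **Output:** An $\varepsilon$-cover for $K=1$

A cover yields the inner and outer approximations of the Pareto front asked for in [5]. The points achieved by its members form the inner one. Scaling their values by $e^{\pm\varepsilon}$, in the direction of each objective, gives the outer one. If the finite values of objective $j$ are at most $u_j$, the additive error in that coordinate is at most $2\varepsilon u_j$.

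We assume that $1/\varepsilon$ is an integer. Sect. 4.1 expresses all values through invariant measures. Sect. 4.2 shows that approximate balance on all cuts determines such a measure. Sect. 4.3 certifies this balance locally, and Sect. 4.4 searches for certificates.

### 4.1 End Components and Infinite Rewards

Let
$$p_0=2^{-nN},\qquad \Lambda=n2^N/p_0,\qquad \theta=\varepsilon/(32\Lambda^3).$$
For a stationary strategy $\sigma$ and a goal set $G$, the *restart chain* $P$ has state space $V=S\cup\{\bot\}$. It moves from $\bot$ to $s_I$, and from states of $G$ to $\bot$, with probability one. For $s\in S\setminus G$,
$$P(s,\bot)=\theta,\qquad P(s,s')=(1-\theta)\,\mathbf P(s,\sigma(s),s').$$

Let $x^*_{\sigma,G}$ be its unique invariant measure with value $1$ at $\bot$. Its entry at $s$ is the expected number of visits to $s$ between two visits to $\bot$. Every non-zero entry lies in $[\theta,1/\theta]$, because $p_0(1-\theta)^n\ge\theta$. Define
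$$r_j(s,\alpha)=[s\notin G_j]\sum_{s'}\mathbf P(s,\alpha,s')\,\mathbf R_j(s,\alpha,s'),\qquad
\mathrm{val}^\theta_j(\sigma)=\sum_{s\in S}x^*_{\sigma,G_j}(s)\,r_j(s,\sigma(s)).$$

**Lemma 3.** If stationary strategies satisfy $\mathrm{val}_j^\theta(\sigma)\approx_{\varepsilon/2}\mathrm{val}_j^\theta(\sigma')$, then $\mathrm{val}_j(\sigma)\approx_\varepsilon\mathrm{val}_j(\sigma')$.

*Proof.* Consider the chain induced by $\sigma$, with the states of $G_j$ made absorbing and free of rewards. Let $a_i$ be the expected reward of the transition taken at time $i\ge0$. Then $\mathrm{val}_j(\sigma)=\sum_i a_i$ and $\mathrm{val}_j^\theta(\sigma)=\sum_i(1-\theta)^ia_i$.

Let $Z$ be the set of states from which no positive reward can be collected. From any state outside $Z$, the expected reward of the next $n$ steps is at least $p_02^{-N}\ge1/\Lambda$.

*Case 1: every reachable state can reach $Z$.* From every reachable state, the hitting time $\zeta$ of $Z$ has expectation at most $n/p_0$. By the Markov property, $\sum_i i\Pr(\zeta>i)\le(n/p_0)^2$. As $a_i\le2^N\Pr(\zeta>i)$, we obtain
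$$\mathrm{val}_j(\sigma)\le\Lambda,\qquad 0\le\mathrm{val}_j(\sigma)-\mathrm{val}_j^\theta(\sigma)\le\theta\sum_i i\,a_i\le\theta\Lambda^2 .$$
The value $\mathrm{val}_j(\sigma)$ is zero or at least $1/\Lambda$. Hence $\mathrm{val}^\theta_j(\sigma)\approx_{\varepsilon/16}\mathrm{val}_j(\sigma)$ and $\mathrm{val}^\theta_j(\sigma)\le\Lambda$.

*Case 2: some reachable state cannot reach $Z$.* With probability at least $p_0$, the chain is in such a state at time $n$ and at all later times. Every subsequent block of $n$ steps then has expected reward at least $p_0^22^{-N}$. Hence $\mathrm{val}_j(\sigma)=\infty$ and
$$\mathrm{val}_j^\theta(\sigma)\ge p_0^22^{-N}\sum_{i\ge2}(1-\theta)^{in}\ge\frac{p_0^22^{-N}}{2n\theta}\ge\frac1{2\theta\Lambda^2}\ge16\Lambda .$$

Since $e^{\varepsilon/2}<16$, the strategies $\sigma$ and $\sigma'$ fall into the same case. The claim follows in either case. ∎

### 4.2 Balanced Flows

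Fix $\sigma$ and $G$, and write $x^*=x^*_{\sigma,G}$. An *arc* is an ordered pair of distinct elements of $V$ that are adjacent in the graph of $\mathcal M$ or include $\bot$. A vector $x\colon V\to\mathbb R_{\ge0}$ induces the *flow* $z(u,v)=x(u)P(u,v)$ on the arcs.

An arc *crosses* $U\subseteq V$ if exactly one of its ends lies in $U$. For any non-negative function $z$ on arcs, let
$$\mathrm{net}_z(U)=\sum_{(u,v)}z(u,v)\bigl([u\in U]-[v\in U]\bigr),\qquad
\mathrm{top}_z(U)=\max\{z(a)\mid a\text{ crosses }U\},$$
with $\max\emptyset=0$. The flow $z^*$ of $x^*$ satisfies $\mathrm{net}_{z^*}(U)=0$ for all $U$.

Exact balance at single states implies balance on all sets, and the flow encoding of [5] relies on such equations. Approximate balance at single states is much weaker.

**Example 1.** Consider a chain on $a,a',b,b'$. State $a$ moves to $b$ with a tiny probability $\xi$ and to $a'$ otherwise. State $b$ moves to $a$ with probability $\xi$ and to $b'$ otherwise. States $a'$ and $b'$ return to $a$ and $b$, respectively. The invariant measure gives $a$ and $b$ the same weight. Yet the vector $(1,1,2,2)$ is balanced at every state up to a factor $1+O(\xi)$. The error shows on the set $\{a,a'\}$, which has outflow $\xi$ and inflow $2\xi$.

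**Lemma 4.** Let $x(\bot)=1$ and $0\le\gamma\le1/2$. If the flow $z$ of $x$ satisfies $|\mathrm{net}_z(U)|\le\gamma\,\mathrm{top}_z(U)$ for all $U\subseteq V$, then $x\approx_{2\gamma n}x^*$.

*Proof.* Let $\mathrm{out}(U)$ and $\mathrm{in}(U)$ be the total $z$-flow leaving and entering $U$. The larger of the two is at least $\mathrm{top}_z(U)$. Hence the smaller is at least $1-\gamma$ times the larger, and $\mathrm{out}(U)\approx_{2\gamma}\mathrm{in}(U)$.

Let $W$ be the set of states reachable from $\bot$. It is irreducible and is the support of $x^*$. No flow enters $V\setminus W$, so none leaves it. Every state of $S$ has a transition to $\bot$, so $x$ vanishes outside $W$.

On $W$, let $f=x/x^*$. Let $a>a'$ be consecutive values of $f$, and let $U=\{v\in W\mid f(v)\ge a\}$. The $z^*$-flows out of and into $U$ have the same value $\varphi>0$. Therefore
$$a\varphi\le\mathrm{out}(U)\le e^{2\gamma}\,\mathrm{in}(U)\le e^{2\gamma}a'\varphi .$$
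Consecutive values of $f$ thus differ by a factor of at most $e^{2\gamma}$. There are at most $n+1$ values, and one of them is $f(\bot)=1$. ∎

### 4.3 Local Certificates of Balance

By [12], a tree decomposition of width at most $2w+1$ can be computed in time $2^{O(w)}N^{O(1)}$. We make it rooted and binary, with $\nu=O(n)$ nodes, and add $\bot$ to every bag. The *boundary* $X_t$ of node $t$ is the intersection of $B_t$ with the bag of its parent. The root has an empty boundary.

Assign each arc to one node whose bag contains both its ends. Let $A_t$ be the set of arcs assigned to $t$, and $A_{\le t}$ the set of those assigned to the subtree of $t$. A vertex outside $X_t$ has either all or none of its arcs in $A_{\le t}$. We write $z_t$ and $z_{\le t}$ for the restrictions of $z$ to these two sets.

Let
$$q=(n+1)^2,\qquad \eta=\frac{\varepsilon}{36\,q\,\nu\,n}.$$
The number of arcs and the size of each bag are at most $q$. For $a>0$, let $\mathrm{up}(a)$ be the least integer power of $1+\eta$ that is at least $a$, and let $\mathrm{up}(0)=0$.

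Let $\Gamma$ consist of $0$ and the powers of $1+\eta$ in $[\theta,2/\theta]$. Let $\Omega$ consist of the products of an element of $\Gamma$ with $1$, with $\theta$, or with some $(1-\theta)\mathbf P(s,\alpha,s')$. Neither set depends on $\sigma$ or $G$. Their sizes, and the bit lengths of their elements, are polynomial in $N/\varepsilon$.

**Definition 3 (Sketch).** A *sketch* $\Phi$ on a set $X$ is a list of at most $|X|$ tuples $(u,v,c,i)$ with $u,v\in X$, $c\in\Omega$, and an integer $i$ with $|i|\le q/\eta$. We let
$$\mathrm{net}_\Phi(U)=\sum_{(u,v,c,i)\in\Phi}i\eta c\,\bigl([u\in U]-[v\in U]\bigr).$$
Further, $\mathrm{top}_\Phi(U)$ is the largest $c$ in a tuple for which exactly one of $u,v$ lies in $U$, or $0$ if there is none.

A tuple describes a connection of strength $c$ that carries net flow $i\eta c$ from $u$ to $v$.

**Definition 4 (Certificate).** Let $x$ have flow $z$, and let $\Phi_t$ be a sketch on $X_t$ for every node $t$. With $t'$ ranging over the children of $t$, put
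$$\mu_t(U)=\max\Bigl\{\mathrm{top}_{z_t}(U),\ \max_{t'}\mathrm{top}_{\Phi_{t'}}(U)\Bigr\}.$$
The sketches form a *certificate* for $x$ if, for all $t$ and all $U\subseteq B_t$,
$$\mathrm{top}_{\Phi_t}(U)\le\mu_t(U),\tag{C1}$$
$$\Bigl|\mathrm{net}_{z_t}(U)+\sum_{t'}\mathrm{net}_{\Phi_{t'}}(U)-\mathrm{net}_{\Phi_t}(U)\Bigr|\le4q\eta\,\mu_t(U).\tag{C2}$$

**Lemma 5 (Soundness).** If $x(\bot)=1$ and $x$ has a certificate, then $x\approx_{2\varepsilon/9}x^*$.

*Proof.* Fix $U\subseteq V$. All terms of (C1) and (C2) at node $t$ depend only on $U\cap B_t$, so both conditions hold for $U$.

By (C1) and induction from the leaves, $\mu_t(U)\le\mathrm{top}_z(U)$ for all $t$. Now sum the expressions inside the absolute value in (C2) over all nodes. The sketch of the root is empty, and all other sketch terms cancel. The sum is therefore $\mathrm{net}_z(U)$, which gives
$$|\mathrm{net}_z(U)|\le4q\eta\nu\,\mathrm{top}_z(U).$$
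Apply Lemma 4 with $\gamma=4q\eta\nu=\varepsilon/(9n)$. ∎

**Lemma 6 (Completeness).** The vector $x=\mathrm{up}(x^*)$ has entries in $\Gamma$, satisfies $x(\bot)=1$, and has a certificate.

*Proof.* The first two claims are immediate. The flow $z$ of $x$ has values in $\Omega$ and satisfies $0\le z-z^*\le\eta z$.

*Choosing the connections.* Fix a node $t$ with non-empty boundary. For distinct $u,v\in X_t$, consider the paths between them that use arcs of $A_{\le t}$, ignoring directions. Let $\kappa_t(u,v)$ be the largest $c$ such that one of these paths has $z\ge c$ on all its arcs. If there is no path, let $\kappa_t(u,v)=0$. Thus $\kappa_t(u,v)\in\Omega$.

Let $F_t$ be a maximum spanning tree of the complete graph on $X_t$ with weights $\kappa_t$. We use two standard exchange properties.

- (a) If removing an edge of weight $c$ from $F_t$ separates $u'$ from $v'$, then $\kappa_t(u',v')\le c$.
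- (b) Equivalently, every edge on the path in $F_t$ from $u'$ to $v'$ has weight at least $\kappa_t(u',v')$.

*Choosing the net flows.* Let $d_t=\mathrm{net}_{z^*_{\le t}}$. This set function is additive, and $d_t(V)=0$. It vanishes at each vertex outside $X_t$, because $z^*$ is balanced there. Orient the edges of $F_t$ arbitrarily. For an edge $uv$, let $U_{uv}$ be the component of $u$ in $F_t-uv$. Then
$$d_t(U)=\sum_{uv\in F_t}d_t(U_{uv})\bigl([u\in U]-[v\in U]\bigr).\tag{3}$$
Indeed, both sides are additive and vanish outside $X_t$. They agree on $X_t$ and on all sets $U_{uv}$, whose indicator vectors together span $\mathbb R^{X_t}$.

We claim that $|d_t(U_{uv})|\le qc$, where $c=\kappa_t(u,v)$. Let $\overline U$ consist of $U_{uv}$ and all vertices joined to it by paths in $A_{\le t}$ with $z>c$ on every arc. By (a), $\overline U\cap X_t=U_{uv}$, so $d_t(U_{uv})=d_t(\overline U)$. Every arc of $A_{\le t}$ that crosses $\overline U$ has $z^*\le z\le c$. There are at most $q$ arcs, which proves the claim.

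For each edge $uv$ of $F_t$, put the tuple $(u,v,c,i)$ into $\Phi_t$. Here $c=\kappa_t(u,v)$, and $i$ is $d_t(U_{uv})/(\eta c)$ rounded towards zero. If $c=0$, then $d_t(U_{uv})=0$ and we take $i=0$. By the claim, $\Phi_t$ is a sketch. By (3),
$$|\mathrm{net}_{\Phi_t}(U)-d_t(U)|\le q\eta\,\mathrm{top}_{\Phi_t}(U).\tag{4}$$
If $X_t$ is empty, we take the empty sketch. Then $d_t=0$, and (4) holds as well.

*Condition (C1).* Let $U\subseteq B_t$ separate the ends of a tuple of $\Phi_t$ with strength $c>0$. These ends are joined by a path in $A_{\le t}$ with $z\ge c$ on all arcs. Split this path at its vertices in $B_t$. One of the pieces joins some $u'\in U$ to some $v'\in B_t\setminus U$.

If this piece is an arc of $A_t$, then $\mathrm{top}_{z_t}(U)\ge c$. Otherwise it lies in $A_{\le t'}$ for a single child $t'$, since its inner vertices avoid $B_t$. Then $u',v'\in X_{t'}$ and $\kappa_{t'}(u',v')\ge c$. Some edge on the path from $u'$ to $v'$ in $F_{t'}$ has exactly one end in $U$. By (b), $\mathrm{top}_{\Phi_{t'}}(U)\ge c$. In both cases $\mu_t(U)\ge c$.

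*Condition (C2).* By the definition of $d_t$,
$$\mathrm{net}_{z^*_t}(U)+\sum_{t'}d_{t'}(U)-d_t(U)=0 .$$
Replacing $z^*$ by $z$ changes the first term by at most $q\eta\,\mathrm{top}_{z_t}(U)$. By (4) and (C1), replacing any other term by its sketch changes it by at most $q\eta\,\mu_t(U)$. There are at most four terms, so (C2) follows. ∎

### 4.4 The Dynamic Program

A *label* of node $t$ consists of

- an enabled action $\sigma(s)$ for each state $s\in B_t\cap S$;
- for each of the $g$ goal sets $G$, a vector $x_G\in\Gamma^{B_t}$ with $x_G(\bot)=1$, and a sketch on $X_t$;
- for each objective $j$, a number $y_{t,j}$.

A labeling of the tree is *valid* if three conditions hold at every node $t$.

1. The actions and the vectors $x_G$ agree with those of the children on shared vertices.
2. For each goal set $G$, conditions (C1) and (C2) hold at $t$ for the restart chain of $\sigma$ and $G$.
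3. For each objective $j$,
$$y_{t,j}=\mathrm{up}\Bigl(\ \sum_{s\in(B_t\cap S)\setminus X_t}x_{G_j}(s)\,r_j(s,\sigma(s))+\sum_{t'}y_{t',j}\Bigr).$$

These conditions involve only the labels of $t$ and its children, because the flow on an arc depends only on the action and the entry of $x_G$ at its tail.

Working from the leaves, we compute all labels of each node that extend to a valid labeling of its subtree, and we store one witness for each. For every vector $\vec y$ that occurs at the root, we output the strategy of one valid labeling with this vector.

**Theorem 3.** For every MDP and query, an $\varepsilon$-cover of the stationary strategies can be computed deterministically in time $(N/\varepsilon)^{O(gw+\ell)}$.

*Proof.* By the first condition, a valid labeling determines a strategy $\sigma$ and vectors $x_G$ on all of $V$. By Lemma 5, $x_G\approx_{2\varepsilon/9}x^*_{\sigma,G}$.

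Each state lies in $B_t\setminus X_t$ for exactly one node $t$. Its reward is thus counted once, and it is rounded at most $\nu$ times on the way to the root. Since $\nu\eta\le\varepsilon/36$, the root vector satisfies
$$y_j\approx_{\varepsilon/4}\mathrm{val}^\theta_j(\sigma)\qquad\text{for all }j.\tag{5}$$

Now let $\sigma$ be any stationary strategy. Lemma 6, applied to each goal set, gives a valid labeling with strategy $\sigma$. The algorithm outputs the strategy $\sigma'$ of a valid labeling with the same root vector. By (5), $\mathrm{val}_j^\theta(\sigma')\approx_{\varepsilon/2}\mathrm{val}^\theta_j(\sigma)$ for all $j$. Lemma 3 shows that the output is an $\varepsilon$-cover.

It remains to bound the running time. Each non-zero $y_{t,j}$ is a power of $1+\eta$ between $\theta4^{-N}$ and $4n2^N/\theta$. A label therefore has $O(gw+\ell)$ entries, each with $(N/\varepsilon)^{O(1)}$ possible values. At each node we examine at most all triples of labels. Each test takes time $2^{O(w)}(N/\varepsilon)^{O(1)}$ in exact rational arithmetic. ∎

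For total reward objectives we have $g=1$, and the exponent is $O(w+\ell)$.

## 5 Bounded Memory

We use the memory product of [5]. Its states are the pairs $(s,\mu)\in S\times\{1,\dots,K\}$. Action $(\alpha,\mu')$ leads from $(s,\mu)$ to $(s',\mu')$ with probability $\mathbf P(s,\alpha,s')$. Rewards and goal sets ignore the second component. The stationary strategies of the product are exactly the $K$-memory strategies of $\mathcal M$, and they have the same values.

**Theorem 4.** For every MDP, query, and memory bound $K$, an $\varepsilon$-cover of the $K$-memory strategies can be computed deterministically in time $(NK/\varepsilon)^{O(gKw+\ell)}$.

*Proof.* Replace each state in each bag by its $K$ copies. This gives a tree decomposition of the product of width less than $K(w+1)$. The product has size $(NK)^{O(1)}$ and $g$ distinct goal sets. Apply Theorem 3. ∎

Together with Sect. 3, this gives the dichotomy.

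**Theorem 5.** Assume $\mathrm{FPT}\ne\mathrm{W}[1]$. Fix $\ell\ge2$, $K\ge1$, and a rational $c>1$. For a recursively enumerable, subgraph-closed graph class $\mathcal G$, the following are equivalent.

1. $\mathcal G$ has bounded treewidth.
2. For MDPs on $\mathcal G$ with $\ell$ objectives, $\varepsilon$-covers of the $K$-memory strategies can be computed in time polynomial in $N$ and $1/\varepsilon$.
3. For MDPs on $\mathcal G$ with $\ell$ objectives, $\mathtt{GAP}_{K,c}$ can be solved in polynomial time.

For minor-closed classes, the assumption $\mathrm P\ne\mathrm{NP}$ suffices.

*Proof.* The first statement implies the second by Theorem 4.

Given the second, compute a cover with $e^\varepsilon\le c$ and evaluate each of its members exactly on the induced Markov chain. Answer Yes iff one of them achieves the $c$-relaxation of $\vec p$. This solves $\mathtt{GAP}_{K,c}$ in polynomial time.

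The third statement implies the first by Theorem 1, where we repeat an objective if $\ell>2$. ∎

**Corollary 1.** Fix $\ell\ge2$ and $K\ge1$. On planar MDPs with $n$ states, an $\varepsilon$-cover of the $K$-memory strategies can be computed in time $(N/\varepsilon)^{O(\sqrt n)}$. Under ETH, time $N^{o(\sqrt n)}$ is impossible, even for $\varepsilon=1$.

*Proof.* The upper bound is Theorem 4 with $w=O(\sqrt n)$. A $1$-cover solves $\mathtt{GAP}_{K,3}$ as in the previous proof, so Theorem 1(3) gives the lower bound. ∎

## 6 Conclusion

Fix a number of objectives $\ell\ge2$ and a memory bound, and assume $\mathrm{FPT}\ne\mathrm{W}[1]$. Then every recursively enumerable, subgraph-closed class of undirected transition graphs either admits an FPTAS for the Pareto front of simple strategies or admits no constant-factor approximation in polynomial time. Treewidth decides which case applies. The algorithm handles end components and infinite rewards without further assumptions, and its exponent has optimal dependence on the treewidth under ETH.

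Some questions remain. We have not shown that the factors $g$ and $K$ in the exponent are necessary. Our lower bounds let the number of actions per state grow and use very small probabilities, so restrictions on actions, probabilities, or edge directions may give further tractable cases. The algorithm has not been implemented, and the degree of its polynomial is large.
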